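# Consistency of Gaussian Process Classification in Metric Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) regression recovers every function in the reproducing kernel Hilbert space (RKHS) of its kernel from any sufficiently dense sequence of sampling points. We determine when this remains true for GP classification with the logistic link. For a prior with continuous paths on a compact metric space, we define the quadratic variation as the supremum, over finite sets, of the sum of the leave-one-out prediction variances. If it is finite, the posterior is uniformly consistent for every recurrently dense sampling sequence and every latent function that differs from the prior mean by an element of the RKHS. For kernels with the no-empty-ball property on spaces without isolated points, finiteness is also necessary for this conclusion to hold for all Gaussian priors equivalent to the given one. When it fails, a rank-one perturbation of the kernel and a suitable i.i.d. sampling scheme with full support make the predicted class probability at a fixed point oscillate between zero and one. For Matérn kernels of smoothness $\nu$ in dimension $d$, the quadratic variation is finite exactly when $\nu\ge d/2$. If $d>2\nu+3$, the oscillation occurs without any perturbation of the kernel.

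**Keywords:** Gaussian process, classification, posterior consistency, quadratic variation, reproducing kernel Hilbert space

## 1. Introduction

Regression and classification are the two basic uses of Gaussian process (GP) priors (Rasmussen and Williams, 2006, Chapters 2 and 3). In classification, the prior is placed on a latent function whose value at a point determines the probability of a binary label. The same kernels are used for both tasks, and a classifier is often analysed as an approximate regression with position-dependent noise.

For regression, Koepernik and Pfaff (2021) obtained a very general guarantee. On any separable metric space and for any continuous kernel, the posterior is pointwise consistent if the unknown function differs from the prior mean by an element of the reproducing kernel Hilbert space (RKHS). The sampling points only have to visit every open set infinitely often, however unevenly. Under an entropy condition, the convergence is uniform on compact sets.

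The classical guarantees for classification are of a different kind. They control an average error, usually with respect to the distribution of the sampling points (Ghosal and Roy, 2006; van der Vaart and van Zanten, 2008). They do not say whether the prediction at a given point becomes correct. The argument of Koepernik and Pfaff does not settle this either, because it uses that the posterior mean is linear in the observations.

We show that the answer is governed by one number $Q(K)$, which we call the quadratic variation of the kernel $K$. Throughout, the domain is compact, the prior has continuous paths, and the link is logistic. If $Q(K)$ is finite, the guarantee for regression carries over, together with rates. If $Q(K)$ is infinite and mild non-degeneracy assumptions hold, the guarantee fails for some prior equivalent to the given one. For Matérn kernels, the dividing line is $\nu=d/2$. In dimension $d>2\nu+3$, the Matérn prior itself fails, even when its mean is the true latent function, provided that function is not identically zero.

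The reason is that averaging the link over an unresolved prior variance shifts the predicted label frequency. A function in the RKHS is smoother than the prior expects, so the posterior compensates for a shift that is absent from the data. The quadratic variation measures how far these small compensations can add up.

Section 2 introduces the model, Section 3 states the results, and Section 4 relates them to the literature. Convergence is proved in Section 5 and divergence in Section 6. Section 7 lists what remains open. Appendices A and B state the facts we use about log-concave measures and matrices.

## 2. Setup and Model

Let $(T,\rho)$ be a compact metric space, and put $p(\theta):=1/(1+e^{-\theta})$. Note that $p''$ vanishes only at zero. Given fixed or random sampling points $(t_i)$, the labels $y_i\in\{0,1\}$ are independent, and $y_i=1$ with probability $p(f_0(t_i))$. In particular, the sampling does not react to the labels. Following Koepernik and Pfaff (2021), we call $(t_i)$ *recurrently dense* if it has infinitely many terms in every non-empty open set. This holds almost surely for i.i.d. sampling with full support.

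The prior is $\mathcal{GP}(m,K)$, where $m$, $K$, and the sample paths are continuous. The posterior $\Pi_n$ on $C(T,\mathbb R)$ has density proportional to
$$\prod_{i\le n}p(f(t_i))^{y_i}\bigl(1-p(f(t_i))\bigr)^{1-y_i}$$
with respect to the prior. Let $H$ be the RKHS of $K$, with norm $\|\cdot\|$, and put $\varphi_t:=K(t,\cdot)$ and $\kappa:=\max_t\|\varphi_t\|$. We assume throughout that
$$f_0-m\in H,\qquad B:=\|f_0-m\|.$$

For $U\subset T$, let $P_U$ be the orthogonal projection onto the closed span of $\{\varphi_t:t\in U\}$. The prior covariance given the exact values on $U$ is $K_U(s,t):=\langle (I-P_U)\varphi_s,\varphi_t\rangle$. Its RKHS consists of the elements of $H$ that vanish on $U$, so
$$K_U(t,t)=\max\{g(t)^2:\ \|g\|\le1,\ g|_U=0\}.\tag{1}$$

**Definition 1** *For finite $Y\subset T$ and arbitrary $U\subset T$, put*
$$q(Y):=\sum_{s\in Y}K_{Y\setminus\{s\}}(s,s),\qquad Q(K;U):=\sup\{q(Y):Y\subset U\text{ finite}\}.$$
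*The* quadratic variation *of $K$ is $Q(K):=Q(K;T)$. A point is* rough *if $Q(K;U)=\infty$ for each of its neighbourhoods $U$.*

**Remark 2** *For Brownian motion on $[0,1]$, each summand is at most the variance of the preceding increment, so $Q(K)\le1$. In general, (1) and the closed graph theorem show that finiteness of $Q(K)$ depends only on the set $H$. Deleting points increases the remaining summands, so $Q(K;\cdot)$ is subadditive. By compactness, $Q(K)=\infty$ if and only if there is a rough point.*

The kernel has the *no-empty-ball property* (Vazquez and Bect, 2009) if $K_U(t,t)>0$ whenever $t\notin\overline U$. This implies strict positive definiteness. By (1), it holds when $H$ contains bump functions of arbitrarily small support around every point.

Finally, put $a_i:=p'(f_0(t_i))$. These numbers lie in $[a,1/4]$, where $a:=\min_t p'(f_0(t))>0$. Define
$$J_n:=I+\sum_{i\le n}a_i\,\varphi_{t_i}\otimes\varphi_{t_i},\qquad k_n(s,t):=\langle\varphi_s,J_n^{-1}\varphi_t\rangle,\qquad v_n(t):=k_n(t,t).$$
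Thus $k_n$ is the posterior covariance of GP regression with noise variances $1/a_i$. Let $e_n$ be the expected supremum norm of a centred GP with kernel $k_n$.

## 3. Statement of Main Results

We call the posterior *consistent* if $\Pi_n(\|f-f_0\|_\infty>\varepsilon)\to0$ in $L^1$ for every $\varepsilon>0$. The assumptions of Section 2 apply to all statements.

**Theorem 3** *Suppose that $Q(K)<\infty$ and $(t_i)$ is almost surely recurrently dense. Then the posterior is consistent. More precisely, $e_n\to0$ almost surely, and for every $t\in T$ and every sequence $M_n\to\infty$,*
$$\Pi_n\bigl(\|f-f_0\|_\infty>M_ne_n\bigr)\xrightarrow{L^1}0,\qquad \Pi_n\bigl(|f(t)-f_0(t)|>M_n\sqrt{v_n(t)}\bigr)\xrightarrow{L^1}0.$$

For the converse, we say that the posterior *oscillates at $x$* if, for every $L>0$,
$$\limsup_{n\to\infty}\mathbb E\,\Pi_n(f(x)>L)=\limsup_{n\to\infty}\mathbb E\,\Pi_n(f(x)<-L)=1.$$
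The predicted class probability at $x$ then tends in probability to one along one subsequence, and to zero along another.

For $\psi\in H$, put $K^\psi(s,t):=K(s,t)+\psi(s)\psi(t)$. The prior $\mathcal{GP}(m,K^\psi)$ is a mixture of Cameron–Martin shifts of $\mathcal{GP}(m,K)$, so the two are equivalent.

**Theorem 4** *Suppose that $K$ has the no-empty-ball property, $z$ is a rough point with $f_0(z)\ne0$, and $x\neq z$ is not isolated. Then, for every $\psi$ in a dense $G_\delta$ subset of $H$, there is a distribution $\mu$ with full support such that the posterior from the prior $\mathcal{GP}(m,K^\psi)$ oscillates at $x$ under i.i.d. sampling from $\mu$.*

**Corollary 5** *Suppose that $T$ has no isolated points and $K$ has the no-empty-ball property. The following are equivalent.*

*(i) $Q(K)<\infty$.*

*(ii) The posterior is consistent for every Gaussian prior on $C(T,\mathbb R)$ equivalent to $\mathcal{GP}(m,K)$, every $f_0\in m+H$, and every almost surely recurrently dense sampling sequence.*

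In Euclidean space, the criterion becomes a smoothness threshold. Write $H^s(T)$ for the restrictions to $T$ of the Sobolev space $H^s(\mathbb R^d)$. The Matérn kernel of smoothness $\nu>0$ has $H=H^{\nu+d/2}(T)$ (Wendland, 2005, Chapter 10). Any kernel with this RKHS has continuous paths and the no-empty-ball property.

**Proposition 6** *Let $T$ be the closure of a bounded open subset of $\mathbb R^d$.*

*(i) If $H\subset H^d(T)$, then $Q(K)<\infty$.*

*(ii) If $H\supset H^{\nu+d/2}(T)$ for some $0<\nu<d/2$, then every point is rough.*

Theorem 3 therefore covers the squared exponential kernel in every dimension, and it covers the Matérn kernel exactly when $\nu\ge d/2$. By subadditivity, the proposition can be applied in finitely many charts. The same threshold thus holds for the Matérn kernels on compact manifolds of Borovitskiy et al. (2020).

Somewhat below the threshold, no perturbation is needed.

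**Theorem 7** *Let $T$ be as in Proposition 6, and let $H=H^{\nu+d/2}(T)$ with $\nu>0$. Suppose that some integer $k$ satisfies*
$$2\nu<k<\nu+\frac{d-1}2,\tag{2}$$
*as is the case whenever $d>2\nu+3$. If $f_0$ is not identically zero, there are a point $x$ and a distribution $\mu$ with full support such that the posterior oscillates at $x$ under i.i.d. sampling from $\mu$.*

This includes the Matérn kernels with $\nu=1/2$, $3/2$, and $5/2$ in dimensions at least $5$, $7$, and $9$, respectively. It also includes all $\nu<1/2$ in dimensions $d\ge3$. One may take $f_0=m\equiv1$. The distributions $\mu$ constructed for Theorems 4 and 7 are discrete and very uneven, and they may depend on $f_0$.

## 4. Comparison with Prior Work

Theorem 3 is the counterpart for classification of Theorem 8 of Koepernik and Pfaff (2021), on compact spaces. Their result holds for every Matérn kernel in every dimension. Theorem 7 shows that regression can therefore succeed and classification fail with the same prior, latent function, and sampling points.

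Ghosal and Roy (2006) prove consistency of GP binary regression in $L^1$-type distances, for sufficiently differentiable kernels on Euclidean domains. Van der Vaart and van Zanten (2008) obtain rates in $L^2(\mu)$ for general Gaussian priors under i.i.d. sampling from $\mu$. Both allow latent functions outside the RKHS, which we do not. In exchange, Theorem 3 gives uniform convergence without a sampling distribution or a spacing condition. Our negative results are compatible with theirs, because an $L^2(\mu)$ bound does not control the error at a point of measure zero.

Vazquez and Bect (2009) explain how unbounded Lebesgue constants make kriging diverge for some continuous functions. That mechanism cannot affect a function in the RKHS. The divergence found here is caused by the curvature of the link.

That curvature has familiar consequences. Random effects attenuate logistic response curves (Zeger et al., 1988), many poorly determined nuisance parameters can bias a shared one (Neyman and Scott, 1948), and logistic maximum likelihood is biased in high dimension (Sur and Candès, 2019). Normal approximation with $D$ parameters is tied to the ratio $D^2/n$ (Portnoy, 1988), and Spokoiny (2023) bounds the error of Laplace approximation through an effective dimension. In our proofs, the role of $D^2/n$ is played by $\sum_iv_n(t_i)^2$. To our knowledge, its bound by $Q(K)$ for all sampling sequences and the resulting characterization are new.

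## 5. Convergence of the Posterior

By conditioning and dominated convergence, it suffices to prove Theorem 3 for a fixed recurrently dense sequence. The quadratic variation enters only through the next lemma. Its proof uses determinantal sampling (Kulesza and Taskar, 2012). The first-moment identity in it is known; see Dereziński et al. (2020).

**Lemma 8** *For all $n$, we have $\sum_{i\le n}a_iv_n(t_i)^2\le Q(K)$.*

**Proof** Draw a random set $Y\subset\{1,\dots,n\}$ with probability $\pi(Y)$ proportional to
$$\det\bigl(K(t_i,t_j)\bigr)_{i,j\in Y}\prod_{i\in Y}a_i.$$
The normalizing constant is $\det J_n$. The points indexed by $Y$ are almost surely distinct, and we identify them with their indices. Differentiating the normalizing constant gives
$$\mathbb P(i\in Y)=a_i\,\partial_{a_i}\log\det J_n=a_iv_n(t_i).$$
For $i\notin Y$, the Schur complement formula gives $\pi(Y\cup\{i\})=a_iK_Y(t_i,t_i)\pi(Y)$. For $i\in Y$, we have $K_Y(t_i,t_i)=0$. Summing over $Y$ shows that $v_n(t_i)=\mathbb E K_Y(t_i,t_i)$. The same relation and Jensen's inequality give
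$$\mathbb E\bigl[\mathbb 1_{\{i\in Y\}}K_{Y\setminus\{i\}}(t_i,t_i)\bigr]=a_i\,\mathbb E\bigl[K_Y(t_i,t_i)^2\bigr]\ge a_iv_n(t_i)^2.$$
The left-hand sides add up to $\mathbb E\,q(Y)\le Q(K)$. ■

Write $\|g\|_n^2:=\langle g,J_ng\rangle$, so that
$$v_n(t)=\max\{g(t)^2:\|g\|_n\le1\}.\tag{3}$$
We also use a standard consequence of Jensen's inequality: increasing the kernel of a centred GP in the positive semi-definite order increases the expectation of every seminorm.

**Lemma 9** *We have $\sup_t\sqrt{v_n(t)}\le\sqrt{\pi/2}\;e_n\to0$.*

**Proof** The inequality follows from the first absolute moment of a normal variable. If $N$ of the first $n$ sampling points lie within distance $r$ of $t$, then (3) gives
$$\sqrt{v_n(t)}\le\sup_{\rho(s,t)\le r}\|\varphi_s-\varphi_t\|+(aN)^{-1/2}.$$
Hence $v_n(t)\to0$. Let $T_r$ be a finite $r$-net and $\xi\sim\mathcal{GP}(0,K)$. Since $k_n\le K$,
$$e_n\le\sum_{t\in T_r}\sqrt{v_n(t)}+\mathbb E\sup_{\rho(s,t)\le r}|\xi_s-\xi_t|.$$
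Let $n\to\infty$ and then $r\to0$, using that $\xi$ is continuous and $\|\xi\|_\infty$ is integrable. ■

**Proof of Theorem 3** Constants $C$ depend only on $a$, $B$, and $Q(K)$. Put $X:=\{t_1,\dots,t_n\}$ and $E:=P_XH$, and decompose
$$f-f_0=g+r-(I-P_X)(f_0-m).\tag{4}$$
Here $g\in E$ interpolates $f-f_0$ on $X$, and $r\sim\mathcal{GP}(0,K_X)$ is independent of $g$ under both prior and posterior. Since $K_X\le k_n$, the last two terms of (4) have expected absolute value at most $C\sqrt{v_n(t)}$ at $t$, and expected supremum norm at most $Ce_n$. It remains to treat $g$.

Put $\theta_i:=f_0(t_i)$, $\xi_i:=y_i-p(\theta_i)$, and $h_0:=P_X(f_0-m)$. The posterior law $\Pi$ of $g$ has Lebesgue density proportional to
$$\exp\Bigl(-\tfrac12\|g+h_0\|^2+\sum_i\xi_ig(t_i)-\sum_ib_i(g(t_i))\Bigr),\tag{5}$$
where $b_i(0)=0$ and $b_i'(z)=p(\theta_i+z)-p(\theta_i)$. We compare it with two other laws.

First, let $\mathcal N$ be the Gaussian law obtained by replacing $b_i(z)$ with $a_iz^2/2$. Under $\mathcal N$,
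$$g=\eta+\sum_j\xi_jk_n(\cdot,t_j)-J_n^{-1}h_0,$$
where $\eta$ is a centred GP with kernel at most $k_n$. The last term is bounded by $B\sqrt{v_n(t)}$ at $t$. For the middle term, note that $J_n^{-1}(J_n-I)J_n^{-1}\le J_n^{-1}$, so the kernel $\sum_ja_jk_n(s,t_j)k_n(t,t_j)$ is at most $k_n$.

The $\xi_j$ are independent, centred, and bounded by one. Hoeffding's inequality gives the first of the bounds
$$\mathbb E\int g(t)^4\,\mathrm d\mathcal N\le Cv_n(t)^2,\qquad \mathbb E\int\|g\|_\infty\,\mathrm d\mathcal N\le Ce_n.\tag{6}$$
The second follows from symmetrization, contraction, and the comparison of Rademacher with Gaussian sums (Ledoux and Talagrand, 1991, Chapters 4 and 6).

Second, let $\widetilde b_i$ be the $C^2$ function that equals $b_i$ on $[-2,2]$ and is quadratic on each remaining half-line. Since $|(\log p')'|\le1$ and $|p''|\le1$,
$$\widetilde b_i''\ge e^{-2}a_i,\qquad |\widetilde b_i'(z)-a_iz|\le z^2.$$
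Let $\widetilde\Pi$ be given by (5) with $\widetilde b_i$ in place of $b_i$. Its potential has Hessian at least $e^{-2}J_n$. The differential of $\log(\mathrm d\mathcal N/\mathrm d\widetilde\Pi)$ at $g$ is $\sum_ic_i\varphi_{t_i}$ with $|c_i|\le g(t_i)^2$. Its squared norm dual to $\|\cdot\|_n$ is at most $\sum_ic_i^2/a_i$.

Let $W$ be the quadratic Wasserstein distance for $\|\cdot\|_n$. Proposition A.1(ii), Equation (6), and Lemma 8 give
$$\mathbb E\,W(\mathcal N,\widetilde\Pi)^2\le C\sum_iv_n(t_i)^2\le C.$$
Together with (3), (6), and Lemma 9, this yields
$$\mathbb E\int|g(t)|\,\mathrm d\widetilde\Pi\le C\sqrt{v_n(t)},\qquad \mathbb E\int\|g\|_\infty\,\mathrm d\widetilde\Pi\le Ce_n.\tag{7}$$

It remains to return to $\Pi$. Put $A_j:=\{g\in E:\|g\|_\infty\le j\}$. The measures $\Pi$ and $\widetilde\Pi$ are proportional on $A_2$, so
$$\Pi(A_1)/\Pi(A_2)\ge\widetilde\Pi(A_1)\longrightarrow1$$
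in probability. On the other hand, $A_2$ contains the $1/\kappa$-neighbourhood of $A_1$ for $\|\cdot\|$, and the potential of $\Pi$ has Hessian at least $I$. Write $\Pi(A_1)=\Phi(w)$, with $\Phi$ the standard normal distribution function. By Proposition A.1(iii),
$$\Pi(A_1)/\Pi(A_2)\le\Phi(w)/\Phi(w+1/\kappa).$$
The right-hand side is bounded away from one on every half-line $w\le w_0$. Hence $\Pi(A_1)\to1$ in probability.

Both measures thus concentrate on a set where they are proportional, so their total variation distance tends to zero in probability. Markov's inequality, (4), and (7) finish the proof. ■

## 6. Divergence of the Posterior

Many repeated labels at a point almost reveal the latent value there. We therefore begin with an idealized experiment, in which the prior is conditioned on $f=f_0$ on a finite set $X$ and then updated with further labels. In Lemmas 10 to 14, $K$ is strictly positive definite. We write $|\cdot|$ for the Euclidean norm.

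**Lemma 10** *Suppose that the further labels are taken at $s_1,\dots,s_N$, with repetitions allowed, and that the matrix $(K_X(s_i,s_j))$ has spectral norm at most $\delta\le1$. Put $u_i:=K_X(x,s_i)$ and $v_i:=K_X(s_i,s_i)$. Under the joint law of the labels and a posterior draw $f$, the variance of $f(x)$ is at most $3\kappa^2$, and*
$$\Bigl|\mathbb Ef(x)-f_0(x)+\frac12\sum_ip''(f_0(s_i))\,u_iv_i\Bigr|\le C_1\kappa\,(B+\delta|v|),$$
*where $C_1$ is an absolute constant.*

**Proof** Put $\theta_i:=f_0(s_i)$, $\phi_i:=(I-P_X)\varphi_{s_i}$, and $\phi_0:=(I-P_X)\varphi_x$. The values of $f-f_0$ at $x,s_1,\dots,s_N$ can be written as $g_i=\langle g,\phi_i\rangle$. Here $g$ lies in the span of the $\phi_i$ and has prior $\mathcal N(\beta,I)$ with $\|\beta\|\le B$. We use the same subscript notation for other vectors, and sums run over $i\ge1$. By assumption,
$$\Bigl\|\sum_ic_i\phi_i\Bigr\|^2\le\delta|c|^2,\qquad\sum_i\langle w,\phi_i\rangle^2\le\delta\|w\|^2.\tag{8}$$
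In particular, $v_i\le\delta$ and $|u|\le\kappa\sqrt\delta$. Decompose $g=\alpha+\zeta+\eta$, where $\alpha:=\mathbb Eg$ and $\alpha+\zeta$ is the posterior mean.

The posterior potential has Hessian between $I$ and $(1+\delta)I$. By Proposition A.1, $\mathbb E\eta_0^2\le\kappa^2$, and for $i\ge1$,
$$(1-\delta)v_i\le\mathbb E\eta_i^2\le v_i,\qquad\mathbb E|\eta_i|^3\le Cv_i^{3/2}.\tag{9}$$

To bound $\zeta$, fix the labels, and let the subscript $y$ denote posterior moments. Flipping $y_j$ multiplies the posterior density by $\chi_j:=e^{\pm\eta_j}/\mathbb E_ye^{\pm\eta_j}$. This changes the posterior mean of $\langle w,g\rangle$ by $\operatorname{Cov}_y(\langle w,g\rangle,\chi_j)$. Proposition A.1(i) and Jensen's inequality give $\mathbb E_y\chi_j^2\le e^{2v_j}\le e^2$. The Poincaré inequality and (8) then give
$$\operatorname{Var}_y\Bigl(\sum_jc_j\chi_j\Bigr)\le\mathbb E_y\Bigl\|\sum_j\pm c_j\chi_j\phi_j\Bigr\|^2\le e^2\delta|c|^2.$$
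By Cauchy–Schwarz, the squares of the $N$ changes sum to at most $e^2\delta\|w\|^2$. The Efron–Stein inequality for binary variables carries a factor $1/4$, so
$$\mathbb E\langle w,\zeta\rangle^2\le2\delta\|w\|^2.\tag{10}$$
Taking $w=\phi_0$ proves the variance bound.

Finally, the gradient of the posterior potential has posterior mean zero. Averaging this identity over the labels gives
$$\alpha=\beta+\sum_ir_i\phi_i,\qquad r_i:=\mathbb E\bigl[p(\theta_i)-p(\theta_i+g_i)\bigr].\tag{11}$$
Put $R_i(z):=p(\theta_i+z)-p(\theta_i)-p'(\theta_i)z$. Since $p$ is $1/4$-Lipschitz and $\zeta_i+\eta_i$ is centred,
$$|r_i+\mathbb ER_i(\zeta_i+\eta_i)|\le|\alpha_i|/4.$$
Moreover, $|R_i(\zeta_i+\eta_i)-R_i(\eta_i)|\le|\zeta_i|(|\zeta_i|+|\eta_i|)$, and $R_i(z)=\frac12p''(\theta_i)z^2+O(|z|^3)$. Using (9) and (10), we obtain
$$\bigl|r_i+\tfrac12p''(\theta_i)v_i\bigr|\le C\sqrt\delta\,v_i+|\alpha_i|/4.\tag{12}$$

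By (8) and (11), the vector $(\alpha_i)_{i\ge1}$ has norm at most $\sqrt\delta B+\delta|r|$. Inserting this in (12) first gives $|r|\le C(B+|v|)$. It then shows that the vector of left-hand sides in (12) has norm at most $C\sqrt\delta(B+|v|)$. The claim follows from $\alpha_0=\beta_0+\sum_ir_iu_i$ and $|u|\le\kappa\sqrt\delta$. ■

**Definition 11** *Let $\lambda$ be a finitely supported finite measure on $T$. Denote by $\Pi^{X,\lambda}$ the idealized posterior when $N_s$ labels are taken at each $s$, where the $N_s$ are independent Poisson variables with means $\lambda(\{s\})$. For $\varsigma\in\{-1,1\}$ and $L\in\mathbb N$, we call $(X,\lambda)$ a* $(\varsigma,L)$-trap for $x$ *if $x\notin X$ and*
$$\mathbb E\,\Pi^{X,\lambda}\bigl(\varsigma f(x)\le L\bigr)<1/L.$$

From now on, $u(s):=K_X(x,s)$, $v(s):=K_X(s,s)$, and $V:=(\int v^2\,\mathrm d\lambda)^{1/2}$.

**Lemma 12** *Fix $x$, $\varsigma$, and $\delta\in(0,1]$. Consider a sequence of pairs $(X,\lambda)$ with $x\notin X$. The kernel may vary along the sequence, provided that $\kappa$ and $B$ are common upper bounds. Suppose that*

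*(i) the matrix in Lemma 10 has norm at most $\delta$ with probability tending to one,*

*(ii) $V\to\infty$ and $\max_{\operatorname{supp}\lambda}v\to0$,*

*(iii) eventually, $-\varsigma\int p''(f_0)\,uv\,\mathrm d\lambda\ge5C_1\kappa\delta V$.*

*Then, for every $L$, the pairs are eventually $(\varsigma,L)$-traps for $x$.*

**Proof** Since $u^2\le\kappa^2v$, the sums $\sum_sN_sv(s)^2$ and $\sum_sN_sp''(f_0(s))u(s)v(s)$ both have variance $o(V^2)$. With probability tending to one, the first is therefore at most $4V^2$, and the second is within $o(V)$ of its mean. For counts with these properties and the norm bound in (i), Lemma 10 gives
$$\varsigma\bigl(\mathbb Ef(x)-f_0(x)\bigr)\ge\bigl(\tfrac12C_1\kappa\delta-o(1)\bigr)V\longrightarrow\infty.$$
The variance stays bounded, so Chebyshev's inequality applies. ■

A single sampling distribution can realize a whole sequence of traps.

**Lemma 13** *For $j\in\mathbb N$, let $(X_j,\lambda_j)$ be a $((-1)^j,j)$-trap for $x$. Suppose that $X_1\neq\varnothing$, that $X_j\cup\operatorname{supp}\lambda_j\subset X_{j+1}$, and that $\bigcup_jX_j$ is dense. Then the posterior oscillates at $x$ under i.i.d. sampling from some distribution with full support.*

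**Proof** We first justify the idealization. Let $\pi$ be the posterior of $f|_X$ based on labels on $X$ alone. It converges weakly in probability to the point mass at $f_0|_X$ as the smallest number of labels at a point of $X$ tends to infinity. For a product of Gaussian priors, this is one-dimensional posterior consistency. The general case follows because the actual prior has a bounded, continuous, positive density with respect to a sufficiently wide product prior.

Now add finitely many further labels, with likelihood $\ell(f)\in(0,1]$. The posterior probability of $A=\{\varsigma f(x)\le L\}$ is
$$\frac{\int\mathbb E[\mathbb 1_A\,\ell(f)\mid f|_X=w]\,\pi(\mathrm dw)}{\int\mathbb E[\ell(f)\mid f|_X=w]\,\pi(\mathrm dw)},$$
where the conditional expectations refer to the prior. Both integrands are bounded and continuous, since $K_X(x,x)>0$. The ratio thus converges in probability to its idealized value.

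Let $c_j$ be counting measure on $X_j$. Take $\mu$ to be $\sum_j(\varepsilon_jc_j+\lambda_j/n_j)$, with the missing mass placed on a point of $X_1$. Starting from $n_0=1$, choose first $\varepsilon_j>0$ and then $n_j>n_{j-1}$ so that each of $\varepsilon_jc_j$ and $\lambda_j/n_j$ has mass at most $4^{-j}/n_{j-1}$.

With probability at least $1-4^{-j}$, none of the first $n_j$ sampling points comes from a component with index above $j$. In that case, all points not drawn from $\lambda_j/n_j$ lie in $X_j$. As $n_j\to\infty$, the counts from $\lambda_j/n_j$ converge in total variation to the Poisson counts of Definition 11, and the count at each point of $X_j$ tends to infinity. Hence we can choose $n_j$ so large that, whatever the later choices,
$$\mathbb E\,\Pi_{n_j}\bigl((-1)^jf(x)\le j\bigr)\le2/j+4^{-j}.$$
This proves oscillation at $x$. ■

The next lemma extracts nearly independent coordinates from infinite quadratic variation. It is a weighted restricted invertibility statement in the spirit of Bourgain and Tzafriri (1987).

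**Lemma 14** *Suppose that $Q(K;U)=\infty$, and let $Z\subset T$ be finite. There are disjoint finite sets $X$ and $S$, with $Z\subset X\subset Z\cup U$ and $S\subset U$, such that the numbers $\sigma_s^2:=K_{(X\cup S)\setminus\{s\}}(s,s)$, $s\in S$, have an arbitrarily large sum and*
$$\bigl(K_X(s,t)\bigr)_{s,t\in S}\le2\operatorname{diag}(\sigma_s^2).\tag{13}$$

**Proof** We first check that conditioning on one point $z$ preserves $Q(K;U)=\infty$. Given a finite set $Y$, let $g_s$ attain the maximum in (1) for $K_{Y\setminus\{s\}}(s,s)$, and let $s_*$ maximize $|g_s(z)|$. For $s\ne s_*$, there is $|c_s|\le1$ such that $(g_s-c_sg_{s_*})/2$ vanishes at $z$. These functions show that $q(Y\setminus\{s_*\})$, computed for $K_{\{z\}}$, is at least $(q(Y)-\kappa^2)/4$. Iterating, and replacing $K$ and $U$ by $K_Z$ and $U\setminus Z$, we may assume $Z=\varnothing$.

Take a finite subset of $U$ with large $q$, and let $Y$ maximize $q$ among its subsets. Put $\sigma_s^2:=K_{Y\setminus\{s\}}(s,s)$, and write the inverse of the Gram matrix of $Y$ as $(r_{st}/(\sigma_s\sigma_t))$. Then $(r_{st})$ is positive definite with unit diagonal. Deleting $t$ from $Y$ changes $\sigma_s^2$ to $\sigma_s^2/(1-r_{st}^2)$. Maximality therefore implies $\sum_{s\ne t}\sigma_s^2r_{st}^2\le\sigma_t^2$. Summing over $t$ gives
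$$\sum_{s}\sigma_s^2\sum_{t\ne s}r_{st}^2\le q(Y).\tag{14}$$

Retain each point independently with probability $2^{-9}$. Then discard each retained $s$ for which the sum of $r_{st}^2$ over the other retained points exceeds $2^{-8}$. By (14) and Markov's inequality, the expected sum of $\sigma_s^2$ over the surviving set $Y'$ is at least $2^{-10}q(Y)$. Fix an outcome that reaches this value.

Let $R:=(r_{st})_{s,t\in Y'}$, and let $M$ be the positive part of $I-R$. Then $0\le M\le I$ and $R\ge I-M$. Also,
$$M_{ss}^2\le(M^2)_{ss}\le\bigl((I-R)^2\bigr)_{ss}\le2^{-8}.$$
By Proposition B.1, $Y'$ splits into $16$ parts on each of which $M$ has norm at most $1/4$. One part $S$ satisfies $\sum_{s\in S}\sigma_s^2\ge2^{-14}q(Y)$, and $(r_{st})_{s,t\in S}\ge\frac34I$. Put $X:=Y\setminus S$. The left-hand side of (13) is the inverse of $(r_{st}/(\sigma_s\sigma_t))_{s,t\in S}$, which proves (13). ■

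**Proof of Theorem 4** Choose a countable dense set $D\subset T$ that omits $x$. Choose an open neighbourhood of $z$ whose closure omits $x$, and on which $p''(f_0)$ has constant sign and absolute value at least some $b>0$. Let $U$ be its intersection with $D$. Since $q$ depends continuously on distinct points, $Q(K;U)=\infty$.

For finite $Z\subset D$, let $\mathcal O(Z,\varsigma,L)$ be the set of $\psi\in H$ for which $K^\psi$ has a $(\varsigma,L)$-trap for $x$ with $Z\subset X$ and $X\cup\operatorname{supp}\lambda\subset D$. This set is open, because a trap involves only a non-degenerate finite-dimensional Gaussian law that is continuous in $\psi$. We show below that it is dense.

By Baire's theorem, the intersection of these countably many sets is then a dense $G_\delta$. For $\psi$ in the intersection, choose the traps of Lemma 13 successively, letting $Z$ consist of all points used so far and the next point of $D$. This proves the theorem.

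To prove density, put $\chi:=(I-P_{Z\cup U})\varphi_x$. By the no-empty-ball property, $\chi\ne0$. It thus suffices to approximate any $\psi_0$ with $\langle\psi_0,\chi\rangle\neq0$ to within any $\varepsilon\in(0,1)$.

Choose finite sets $Z_j\supset Z$ increasing to $Z\cup U$ such that $K_{Z_j}(s,s)\le j^{-2}$ on $U$. Apply Lemma 14 with $Z_j$ to obtain $X_j$ and $S_j$. Moving points from $S_j$ to $X_j$ preserves (13), so we may arrange that
$$W_j:=\sum_{s\in S_j}\sigma_s^2\in[j,j+1],\qquad\sigma_s^2\le j^{-2}.$$
Note that $P_{X_j}\to P_{Z\cup U}$ strongly.

Let $l_s$ be the element of least norm that equals one at $s$ and zero on the rest of $X_j\cup S_j$. It has norm $1/\sigma_s$ and is orthogonal to $\chi$. Averaging over signs shows that some choice of
$$w_j:=\sum_{s\in S_j}\pm\sigma_s^2l_s$$
has $\|w_j\|^2\le W_j$. After reversing all signs if necessary, the set $S_j^+$ of points with a plus sign carries at least half of $W_j$. For a sign $\omega$ and a small $\delta$, both chosen below, put
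$$\psi_j:=\psi_0+\omega\varepsilon w_j/\sqrt{W_j},\qquad A:=1+(\|\psi_0\|+1)^2,\qquad\delta':=\delta/(4A).$$
Let $\lambda_j$ give mass $\delta'/\sigma_s^2$ to each $s\in S_j^+$. We check Lemma 12 for the kernels $K^{\psi_j}$, which have the common bounds $\sqrt A\,\kappa$ and $B$.

Conditioning the Gaussian coefficient of $\psi$ gives
$$K^\psi_X(s,t)=K_X(s,t)+\frac{\psi_X(s)\psi_X(t)}{1+\|P_X\psi\|^2},\qquad\psi_X:=(I-P_X)\psi.\tag{15}$$
Hence $K_{X_j}\le K_{X_j}^{\psi_j}\le AK_{X_j}$, and so $\sigma_s^2\le v(s)\le2A\sigma_s^2$. It follows that
$$\delta'W_j/2\le V^2\le4A^2\delta'W_j,$$
which gives condition (ii).

By (13), the norm bound in condition (i) holds unless some $N_s$ exceeds twice its mean. The probability of this exception is at most
$$\sum_se^{-\delta'/(3\sigma_s^2)}\le C\delta'^{-2}\sum_s\sigma_s^4\le C\delta'^{-2}W_j/j^2\longrightarrow0.$$

For condition (iii), Equation (15) gives, on $S_j^+$,
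$$u(s)=d_j(s)+\frac{\omega\varepsilon\gamma_j\sigma_s^2}{\sqrt{W_j}},$$
where
$$\gamma_j:=\frac{\langle\psi_j,(I-P_{X_j})\varphi_x\rangle}{1+\|P_{X_j}\psi_j\|^2},\qquad d_j:=(P_{Z\cup U}-P_{X_j})(\varphi_x+\gamma_j\psi_0).$$
The numerator of $\gamma_j$ tends to $\langle\psi_0,\chi\rangle$, and the denominator lies in $[1,A]$. Thus $\gamma_j$ is bounded, and it is eventually bounded away from zero with a sign independent of $\omega$.

Next, $\|d_j\|\to0$ and $d_j$ vanishes on $X_j$. By (13), $\int d_j^2\,\mathrm d\lambda_j\le2\delta'\|d_j\|^2$. So $d_j$ contributes $o(V)$ to the integral in (iii). The other term contributes a sum whose summands share one sign, and whose absolute value is at least
$$b\varepsilon|\gamma_j|\delta'\sqrt{W_j}/2\ge c\sqrt\delta\,V$$
for large $j$, with $c>0$ independent of $\delta$. Choose $\omega$ to obtain the required sign, and $\delta$ so small that $c\sqrt\delta>5C_1\sqrt A\,\kappa\delta$. Lemma 12 now shows that $\psi_j\in\mathcal O(Z,\varsigma,L)$ for large $j$, while $\|\psi_j-\psi_0\|\le\varepsilon$. ■

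**Proof of Corollary 5** Equivalent Gaussian measures have the same RKHS, and their means differ by an element of it (Bogachev, 1998, Section 2.7). So (i) implies (ii), by Remark 2 and Theorem 3. If (i) fails, there is a rough point $z$. Since $K(z,z)>0$, some $f_0\in m+H$ has $f_0(z)\ne0$, and Theorem 4 contradicts (ii). ■

For Theorem 7, a normal derivative along a piece of hyperplane takes the place of the perturbation.

**Proof of Theorem 7** There is an open ball $O_0\subset T$ on which $p''(f_0)$ has constant sign and is bounded away from zero. We claim that, for every open ball $O\subset O_0$, every finite $Z\subset T$, and all $\varsigma$ and $L$, some $x\in O$ has a $(\varsigma,L)$-trap with $Z\subset X$.

The claim implies the theorem. By path continuity and Fatou's lemma, a trap for $x$ is also a trap for all nearby points. We can therefore construct the traps of Lemma 13 successively, along with nested closed balls on which they are valid, and take $x$ in the intersection of the balls.

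To prove the claim, shrink $O$ so that it avoids $Z$, and put the origin at its centre. Write points as $(r,t')\in\mathbb R\times\mathbb R^{d-1}$, and choose a closed cube $\Gamma$ with $\{0\}\times\Gamma\subset O$. For $\omega\in\{k,k-3/2\}$ and small $h>0$, let $D_hg(t')$ be $k!$ times the divided difference of $g(\cdot,t')$ at the nodes $0,h,\dots,(k-1)h,\omega h$.

The Fourier multiplier of this divided difference is bounded by $C\min(|\xi_1|,1/h)^k$ and tends to $(i\xi_1)^k$. With $s=\nu+d/2$, condition (2) gives
$$\int_{\mathbb R}\frac{\xi_1^{2k}\,\mathrm d\xi_1}{(1+\xi_1^2)^s}<\infty,\qquad\int_{\mathbb R^d}\frac{\min(|\xi|,1/h)^{2k}}{|\xi|^{2s}}\,\mathrm d\xi=Ch^{2\nu-2k}.$$
Extend $g\in H$ to $\mathbb R^d$ with comparable norm, and apply Cauchy–Schwarz and Plancherel's theorem. The first integral shows that $D_h$ is bounded from $H$ to $L^2(\Gamma)$, uniformly in $h$. By dominated convergence, it also shows that the average of $D_hg$ over $\Gamma$ converges, in the norm of functionals, to the average $\tau(g)$ of $\partial_r^kg(0,\cdot)$. The second integral bounds $D_hg$ pointwise.

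The unit ball of $H$ is uniformly Hölder continuous. We may thus replace $\Gamma$ by a regular grid $\Gamma_h$ whose mesh is a sufficiently high power of $h$. For $\|g\|\le1$, we obtain uniformly
$$\operatorname*{avg}_{\Gamma_h}(D_hg)^2\le C_2,\qquad|D_hg|\le Ch^{\nu-k},\qquad\operatorname*{avg}_{\Gamma_h}D_hg=\tau(g)+o(1).\tag{16}$$

Put $X_h:=Z\cup(\{0,h,\dots,(k-1)h\}\times\Gamma_h)$. Identify $\tau$ with its representer in $H$, and put $w_h:=(I-P_{X_h})\tau$. Multiply $\prod_{j=0}^{k-1}(r-jh)/k!$ by a fixed smooth cutoff that is supported in $O$ and equals one near $\{0\}\times\Gamma$. The resulting functions have bounded norm, vanish on $X_h$, and are mapped to one by $\tau$. Hence $\|w_h\|$ is bounded away from zero.

Along a sequence $h\to0$, the $w_h$ converge weakly to some $w$, and $\tau(w)=\lim\|w_h\|^2>0$. So $w$ does not vanish identically on $O$. Fix $x\in O$ outside the hyperplane $r=0$ with $w(x)\ne0$. For small $h$, we have $x\notin X_h$.

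Let $\lambda$ be uniform on $S_h:=\{\omega h\}\times\Gamma_h$, with total mass $\delta'h^{-2k}$, where $\delta':=\delta/(4C_2)$. If $g$ vanishes on $X_h$, then
$$g(\omega h,t')=c_\omega h^kD_hg(t'),\qquad c_\omega:=\frac1{k!}\prod_{j=0}^{k-1}(\omega-j).$$
Here $c_k=1$ and $-1\le c_{k-3/2}<0$. For such $g$, Equation (16) gives $\int g^2\,\mathrm d\lambda\le\delta\|g\|^2/4$. With (1), it also gives the upper bound in
$$ch^{2\nu}\le v\le Ch^{2\nu}\quad\text{on }S_h.$$
The lower bound follows from (1), using a bump of radius $h/4$ and height one, whose norm is $O(h^{-\nu})$. Since $|S_h|$ is polynomial in $1/h$, Proposition B.2 gives condition (i) of Lemma 12, both for $\lambda$ and for any restriction of it.

The function $u=(I-P_{X_h})\varphi_x$ satisfies $\tau(u)=w_h(x)$. Therefore
$$\int u\,\mathrm d\lambda=\delta'h^{-k}\bigl(c_\omega w(x)+o(1)\bigr).$$
Choose $\omega$ so that $c_\omega w(x)$ has the sign of $-\varsigma p''(f_0)$ on $O_0$. Restrict $\lambda$ to the points where $u$ has this sign. For the restricted measure and small $h$,
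$$-\varsigma\int p''(f_0)\,uv\,\mathrm d\lambda\ge c\delta h^{2\nu-k},\qquad V\le C\sqrt\delta\,h^{2\nu-k},$$
with constants independent of $\delta$. This gives condition (iii) when $\delta$ is small. The integral tends to infinity because $k>2\nu$, and it is at most $\kappa V$ by Cauchy–Schwarz. So condition (ii) holds too, and Lemma 12 proves the claim. ■

It remains to locate the Sobolev threshold.

**Proof of Proposition 6**

(i) By (1) and the closed graph theorem, it suffices to bound $\sum_{s\in Y}\sigma_s^2$ in the following situation. The set $Y\subset T$ is finite, and for each $s\in Y$, a function $g_s$ in the unit ball of $H^d(\mathbb R^d)$ equals $\sigma_s>0$ at $s$ and vanishes on $Y\setminus\{s\}$.

On any ball of radius $r$, each $g_s$ is uniformly within $C_3r^{d/2}$ of a polynomial of degree less than $d$ (Brenner and Scott, 2008, Section 4.3). Let $D$ be the dimension of this polynomial space, and define $r_s$ by $C_3r_s^{d/2}=\sigma_s/(8D)$. These radii are bounded by a constant.

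A ball of radius $r$ contains at most $D$ points $s\in Y$ with $r_s\ge r$. Otherwise, the values of $D+1$ approximating polynomials at the corresponding points would form a strictly diagonally dominant matrix of rank at most $D$.

On the ball of radius $r_s$ around $s$, the polynomial approximating $g_s$ has supremum norm at least $7\sigma_s/8$. By equivalence of norms on polynomials, its absolute value exceeds half of this on a sub-ball of radius $4cr_s$, where $c=c(d)>0$. There $g_s$ has no zero, so the sub-ball avoids $Y\setminus\{s\}$. It contains an open ball of radius $2cr_s$ that also avoids $s$. Let $B_s$ be the concentric ball of radius $cr_s$. Then
$$cr_s\le\operatorname{dist}(t,Y)\le|t-s|\le r_s,\qquad t\in B_s.$$

Fix $t$ and put $r:=\operatorname{dist}(t,Y)$. Every $s$ with $t\in B_s$ satisfies $r_s\ge r$ and $|s-t|\le r/c$. Covering the ball of radius $r/c$ by balls of radius $r$ bounds the number of such $s$ in terms of $d$. The $B_s$ thus have bounded overlap, and they lie in a fixed bounded set. Hence $\sum_sr_s^d$ is bounded, and so is $\sum_s\sigma_s^2$.

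(ii) Every neighbourhood of a point of $T$ contains a Euclidean ball inside $T$. A grid $Y$ of mesh $h$ in that ball has at least $ch^{-d}$ points. Bumps of radius $h/2$ and (1) give $q(Y)\ge ch^{2\nu-d}$, which is unbounded as $h\to0$. ■

## 7. Conclusion and Outlook

For logistic classification on a compact metric space, finite quadratic variation of a continuous GP prior ensures uniform consistency on $m+H$ under all recurrently dense sampling sequences. Under the assumptions of Corollary 5, it is exactly the condition for this to hold throughout the equivalence class of the prior.

The characterization does not decide every individual prior. For the unperturbed Matérn kernel, we prove consistency when $d\le2\nu$ and inconsistency under (2), which includes all $d>2\nu+3$. The remaining cases are open.

Our counterexamples use very uneven sampling and say nothing against consistency when the sampling density is bounded above and below. We have also treated only the logistic link. It would be of interest to know whether the same quadratic variation governs probit classification and count data.

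## Appendix A. Strongly Log-Concave Measures

**Proposition A.1** *Let $\pi$ be a probability measure on a finite-dimensional Euclidean space with density proportional to $e^{-\Psi}$. Suppose that the potential $\Psi$ is $C^2$ and $\nabla^2\Psi\ge cI$ with $c>0$.*

*(i) For smooth $G$, we have $\operatorname{Var}_\pi G\le c^{-1}\int|\nabla G|^2\,\mathrm d\pi$. If $\bar g$ is the mean of $\pi$, then $\int e^{\langle w,g-\bar g\rangle}\pi(\mathrm dg)\le e^{|w|^2/(2c)}$.*

*(ii) For a Gaussian measure $\pi'$ with a density, the quadratic Wasserstein distance satisfies*
$$W(\pi',\pi)^2\le c^{-2}\int\Bigl|\nabla\log\frac{\mathrm d\pi'}{\mathrm d\pi}\Bigr|^2\mathrm d\pi'.$$

*(iii) The closed $r$-neighbourhood of a Borel set $A$ has measure at least $\Phi(\Phi^{-1}(\pi(A))+\sqrt c\,r)$.*

*(iv) If also $\nabla^2\Psi\le CI$, then $\operatorname{Var}_\pi\langle w,\cdot\rangle\ge|w|^2/C$.*

**Proof** For (i), see Bakry et al. (2014, Chapters 4 and 5). Part (ii) combines the Bakry–Émery logarithmic Sobolev inequality with the transport inequality of Otto and Villani (2000). Part (iii) is due to Bakry and Ledoux (1996). For (iv), integration by parts gives
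$$|w|^2=\int\langle w,g-\bar g\rangle\langle w,\nabla\Psi\rangle\,\mathrm d\pi,\qquad\int\langle w,\nabla\Psi\rangle^2\,\mathrm d\pi=\int\langle w,\nabla^2\Psi\,w\rangle\,\mathrm d\pi.$$
Now apply Cauchy–Schwarz. ■

## Appendix B. Two Matrix Inequalities

**Proposition B.1** *Let $0\le M\le I$ be a matrix with diagonal entries at most $\varepsilon>0$, and let $r\in\mathbb N$. The index set can be partitioned into $r$ parts whose principal submatrices have norm at most $(r^{-1/2}+\varepsilon^{1/2})^2$.*

**Proof** Apply Corollary 1.5 of Marcus et al. (2015) to the columns of $M^{1/2}$, after adding vectors of squared norm at most $\varepsilon$ so that the outer products sum to $I$. ■

**Proposition B.2** *Let $(\phi_s)_{s\in S}$ be finitely many vectors with $\|\phi_s\|^2\le\bar v$. Let $N_s$ be independent Poisson variables with means $\lambda_s$, and suppose that $\|\sum_s\lambda_s\phi_s\otimes\phi_s\|\le\delta/4$. Then*
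$$\mathbb P\Bigl(\Bigl\|\sum_sN_s\,\phi_s\otimes\phi_s\Bigr\|\ge\delta\Bigr)\le|S|\,e^{-\delta/(2\bar v)}.$$

**Proof** Work in the span of the vectors. By Tropp (2012, Theorem 3.6), the probability is at most
$$e^{-\theta\delta}\operatorname{tr}\exp\Bigl(\sum_s\log\mathbb E\,e^{\theta N_s\phi_s\otimes\phi_s}\Bigr)$$
for every $\theta>0$. For $\theta=1/\bar v$, each summand equals $\lambda_s(e^{\theta\phi_s\otimes\phi_s}-I)$, which is at most $2\theta\lambda_s\,\phi_s\otimes\phi_s$. ■

## References

Dominique Bakry and Michel Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123:259–281, 1996.

Dominique Bakry, Ivan Gentil, and Michel Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

Vladimir I. Bogachev. *Gaussian Measures*. American Mathematical Society, 1998.

Viacheslav Borovitskiy, Alexander Terenin, Peter Mostowsky, and Marc P. Deisenroth. Matérn Gaussian processes on Riemannian manifolds. In *Advances in Neural Information Processing Systems*, 2020.

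Jean Bourgain and Lior Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel Journal of Mathematics*, 57:137–224, 1987.

Susanne C. Brenner and L. Ridgway Scott. *The Mathematical Theory of Finite Element Methods*. Springer, 3rd edition, 2008.

Michał Dereziński, Rajiv Khanna, and Michael W. Mahoney. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. In *Advances in Neural Information Processing Systems*, 2020.

Subhashis Ghosal and Anindya Roy. Posterior consistency of Gaussian process prior for nonparametric binary regression. *The Annals of Statistics*, 34(5):2413–2429, 2006.

Peter Koepernik and Florian Pfaff. Consistency of Gaussian process regression in metric spaces. *Journal of Machine Learning Research*, 22(244):1–27, 2021.

Alex Kulesza and Ben Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3):123–286, 2012.

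Michel Ledoux and Michel Talagrand. *Probability in Banach Spaces*. Springer, 1991.

Adam W. Marcus, Daniel A. Spielman, and Nikhil Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Annals of Mathematics*, 182(1):327–350, 2015.

Jerzy Neyman and Elizabeth L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1):1–32, 1948.

Felix Otto and Cédric Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *Journal of Functional Analysis*, 173(2):361–400, 2000.

Stephen Portnoy. Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics*, 16(1):356–366, 1988.

Carl E. Rasmussen and Christopher K. I. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

Vladimir Spokoiny. Dimension free nonasymptotic bounds on the accuracy of high-dimensional Laplace approximation. *SIAM/ASA Journal on Uncertainty Quantification*, 11(3):1044–1068, 2023.

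Pragya Sur and Emmanuel J. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. *Proceedings of the National Academy of Sciences*, 116(29):14516–14525, 2019.

Joel A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12(4):389–434, 2012.

Aad W. van der Vaart and J. Harry van Zanten. Rates of contraction of posterior distributions based on Gaussian process priors. *The Annals of Statistics*, 36(3):1435–1463, 2008.

Emmanuel Vazquez and Julien Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. *arXiv preprint arXiv:0912.1479*, 2009.

Holger Wendland. *Scattered Data Approximation*. Cambridge University Press, 2005.

Scott L. Zeger, Kung-Yee Liang, and Paul S. Albert. Models for longitudinal data: A generalized estimating equation approach. *Biometrics*, 44(4):1049–1060, 1988.
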